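\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem 1$'$}
\newtheorem*{theoremB}{Theorem 2$'$}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Dynamically Robust Learning]{Dynamically Robust Learning in Finite Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study rules that are nearly optimal for all priors at all histories, in discounted Markov decision problems with finitely many observed states, actions, and outcomes. Actions may be irreversible, and the set of possible environments is arbitrary, provided optimal payoffs are bounded away from zero. We show that the fraction of the optimum that must be given up equals an explicit static index, up to a factor that is polynomial in the size of the problem and polylogarithmic in the horizon. For finitely many environments, a finite test decides whether this fraction vanishes as the discount factor $\delta$ tends to one. For semialgebraic sets of environments, the fraction is eventually zero or, up to logarithms, a rational power of $1-\delta$. Every rational power in $(0,1)$ occurs.

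\medskip
\noindent\emph{JEL Classification:} D81, D83, C44, C61
\end{abstract}

\maketitle

\section{Introduction}

Imagine that you manage a plant without knowing how its equipment responds to the way you run it. Some settings earn more, some reveal more, and some may do damage that cannot be repaired. Your board reviews your plan every day, and its members hold different priors. You would like to assure each of them, whatever has happened so far, that the rest of your plan earns almost as much as the plan he would choose. When can you give this assurance, and how should you run the plant?

Schlag and Zapechelnyuk (2021) formalize such an assurance. They evaluate a rule by the fraction of the optimal payoff that it secures for all priors at all histories, and they call a rule with the highest fraction \emph{dynamically robust}. They solve the problem of sequential search, where the fraction is $1/4$ if offers are unbounded and the robust rule draws no inferences. They propose the criterion as a general method for dynamic decisions. But what it implies in general has remained open, above all when there is something to learn. The difficulty is that a rule must act on its data, and yet remain nearly optimal in environments that the data have made extremely unlikely.

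We analyze this criterion in Markov decision problems with finitely many observed states, actions, and outcomes, and with optimal payoffs bounded away from zero. These include finite versions of search, experimentation, sequential testing, and irreversible investment. We impose no recurrence, identifiability, or convexity assumption. We call one minus the highest guaranteed fraction the \emph{shortfall}.

Our main contribution is a formula for the shortfall (Theorem 2). Take an environment as a working hypothesis, and choose how often to use each action in each state. A critic names a rival environment and a set of states. He divides the losses that you would incur there, if he is right, by the rate at which his objection lapses through discounting, exit from that set, or evidence. The shortfall is at least one tenth of the value of this static problem. It is at most that value times a factor that is polynomial in the size of the problem and quadratic in the logarithm of the horizon.

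Our second contribution is to determine what patience can achieve. For finitely many environments, we give a necessary and sufficient condition for the shortfall to vanish as $\delta\to1$ (Theorem 3). For any semialgebraic set of environments, the shortfall is eventually zero or, up to logarithms, a rational power of $1-\delta$ (Theorem 2$'$). Every rational power in $(0,1)$ occurs, even among problems where an individual who is evaluated only at the outset loses at most a multiple of $(1-\delta)\log\frac1{1-\delta}$.

We begin with problems that have one state and finitely many full-support environments, where we can often find the exact order of the shortfall. It is $(1-\delta)^{1-1/k}$ if an iterated elimination of actions empties the action set in $k$ steps (Theorem 1). It is $1-\delta$ times an iterated logarithm of the horizon if information is exogenous and identifies the environment, and no action is always optimal (Theorem 1$'$).

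The rule behind our main result has three features. First, it learns, but it holds one hypothesis at a time and replaces it only when a test rejects it. Second, it ignores old data that conflict with recent data, so it recovers from any history. Third, between rejections it is stationary, and it randomizes so as to keep testing the rivals under which it would be making mistakes.

\subsection*{Alternative Approaches to Performance Measurement}
Rothschild (1974) and Aghion et al.~(1991) ask whether a Bayesian with a given prior learns to act correctly. Under maximin utility, dynamic consistency requires restrictions on the set of priors (Epstein and Schneider, 2003), or else is replaced by a game among successive selves (Auster et al., 2024).

Most work on regret evaluates a rule at the outset. Logarithmic and square-root bounds are available when mistakes can be undone (Lai and Robbins, 1985; Agrawal et al., 1989; Jaksch et al., 2010), and Bart\'ok et al.~(2014) classify the rates in finite partial monitoring. For finite sets of Markov environments without recurrence, Chatterjee et al.~(2025) show that deciding whether an objective can be met with probability arbitrarily close to one is PSPACE-complete, and Lutz et al.~(2026) study the computation of minimax regret policies. Guarantees at the outset need not survive a misleading history; see Mueller et al.~(2026) for a related numerical illustration.

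Guarantees over all time intervals or after all histories are studied by Hazan and Seshadhri (2009) and Schlag and Zapechelnyuk (2017), who compare a rule with given benchmarks. Taking the worst case over past observations goes back at least to Lorden (1971). In bandit problems with breakpoints, Garivier and Moulines (2011) prove a square-root lower bound, whose logic is that of our case $k=2$. Wei and Luo (2021) give general algorithms for changing environments. We know of no earlier characterization for arbitrary sets of Markov environments with irreversible actions.

\subsection*{Other Related Literature}
The idea of weighing loss against information comes from the information ratio of Russo and Van Roy (2016) and the decision-estimation coefficient of Foster et al.~(2021). The latter is refined by Foster et al.~(2023) and extended to changing environments by Chen and Rakhlin (2025). With one state, our index is a reparametrization of the original, or offset, coefficient. We also borrow from these papers the separation of estimation from choice. In their framework each round starts afresh. Here there is a single trajectory, and one action can destroy a fixed share of lifetime value. The new elements are the constraints indexed by sets of states, and the proofs that they are necessary and sufficient.

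Lemma \ref{L:change} is a one-step analogue of the stability of BMO martingales under changes of measure (Kazamaki, 1994). We count revisions by the doubling argument of Jaksch et al.~(2010), and we use Puiseux series as in Bewley and Kohlberg (1976). Learning by testing hypotheses appears in Foster and Young (2003) and Ortoleva (2012).

\section{Model}

\subsection{Setting}
There are finite sets of states $S$, actions $A$, and outcomes $Y$. In each period $t=0,1,\dots$, an individual observes the state $s_t$, takes an action $a_t$, and observes an outcome $y_t$. The next state is a known function of $(s_t,a_t,y_t)$. We call $z=(s,a)$ a \emph{pair}.

An \emph{environment} $\theta$ specifies for each pair $z$ a distribution $P_\theta(\cdot|z)$ of the outcome and an expected payoff $u_\theta(z)\in[0,1]$. Whatever the individual observes about her payoff is part of the outcome. We also write $P_\theta(s'|z)$ and $P_\theta(X|z)$ for the probability that the next state is $s'$, or lies in $X\subset S$. The individual knows only that $\theta$ belongs to a given nonempty set $\Theta$.

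The discount factor is $\delta\in(0,1)$, and we write
\[
\kappa=1-\delta .
\]
A \emph{history} $h$ consists of an initial state and a finite sequence of actions and outcomes. A \emph{rule} $p$ assigns to each history a distribution $p(\cdot|h)$ over actions. Let $U_p(\theta,h)$ be the expectation of $\kappa\sum_{i\ge0}\delta^iu_\theta(z_{t+i})$ when play continues according to $p$ and $\theta$ from a history $h$ of length $t$. The optimal payoff $V(\theta,s)=\sup_pU_p(\theta,h)$ depends only on the current state $s$. We assume throughout that there is $v>0$ such that
\[
V(\theta,s)\ge v\quad\text{for all $\theta$, $s$, and $\delta$.}
\]
In search, for instance, the state is the best offer so far, accepting an offer leads to an absorbing state that pays it forever, and $v$ is the outside option.

\subsection{Performance Criterion}
For a finitely supported belief $\mu$ over $\Theta$, held at history $h$, let $U_p(\mu,h)=\sum_\theta\mu(\theta)U_p(\theta,h)$ and $V(\mu,h)=\sup_pU_p(\mu,h)$. The \emph{performance ratio} of $p$ and the \emph{dynamically robust ratio} are
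\[
R_p=\inf_h\inf_\mu\frac{U_p(\mu,h)}{V(\mu,h)}\quad\text{and}\quad R^*=\sup_pR_p .
\]
The \emph{shortfall} is $1-R^*$.

\begin{remark}\label{R:refute}
Schlag and Zapechelnyuk disregard environments that the history has refuted. This makes no difference if all environments have the same supports. Otherwise their criterion is a special case of ours. Let the state also record the set of triples $(s,a,y)$ seen so far, keep only the reachable states, and set $u_\theta=1$ wherever the record is impossible under $\theta$. Then the ratio under a refuted environment is one, and the ratios under the other environments are unchanged. So our results apply to their criterion after a finite enlargement of $S$.
\end{remark}

In asymptotic statements the problem is fixed and $\kappa\to0$. We write $f\asymp f'$ if $f/f'$ stays between positive constants.

\subsection{First Insights}

\subsubsection{Ratios and losses}
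Since $V(\mu,h)\le\sum_\theta\mu(\theta)V(\theta,s)$, degenerate beliefs determine $R_p$, as Schlag and Zapechelnyuk observe for search. Define the \emph{loss} $\ell_p(\theta,h)=V(\theta,s)-U_p(\theta,h)$, and let $L_p=\sup_{\theta,h}\ell_p(\theta,h)$. As $v\le V\le1$,
\begin{equation}\label{E:ratio}
L_p\le1-R_p\le L_p/v .
\end{equation}

\subsubsection{Mistakes}
The \emph{cost} of a pair $z=(s,a)$ under $\theta$ is
\[
g_\theta(z)=V(\theta,s)-\kappa u_\theta(z)-\delta\sum_{s'}P_\theta(s'|z)V(\theta,s')\in[0,1].
\]
A pair with positive cost is a \emph{mistake}. The loss is the expected discounted sum of costs, because
\begin{equation}\label{E:loss}
\ell_p(\theta,h)=\sum_ap(a|h)\Big[g_\theta(s,a)+\delta\sum_yP_\theta(y|s,a)\,\ell_p(\theta,(h,a,y))\Big].
\end{equation}

\subsubsection{Evidence}
Let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\in[0,2]$ be the squared Hellinger distance. For $m,\theta\in\Theta$, let
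\[
d_{m\theta}(z)=H^2\big(P_m(\cdot|z),P_\theta(\cdot|z)\big).
\]
Given a hypothesis $m$, we say that $z$ \emph{tests} $\theta$ if $d_{m\theta}(z)>0$. When $\Theta$ is finite, $\underline d\in(0,1]$ denotes a lower bound on all positive values of $d_{m\theta}(z)$.

\section{Repeated Problems}

Call a problem \emph{repeated} if it has one state, $\Theta$ is finite, and all outcome distributions have full support. Here every mistake costs only one period's payoff.

Fix a hypothesis $m$, and eliminate actions as follows. Let $B_0=A$. Let $B_{j+1}$ consist of the actions in $B_j$ that are optimal under every environment that no action in $B_j$ tests. Removing an action can remove the only test of some environment, and so cause further removals. The \emph{depth} of the problem is the smallest $k$ such that $B_k=\varnothing$ for some $m$. It is infinite if there is no such $k$.

\begin{theorem}\label{T:depth}
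In a repeated problem of depth $k$,

(a) $1-R^*\asymp\kappa^{1-1/k}$ if $k$ is finite;

(b) $1-R^*=O(\kappa\log(1/\kappa))$ if $k$ is infinite.
\end{theorem}

Appendix A.1 contains the proof. For intuition, suppose that the individual can afford $D$ mistakes after each history. Under $m$, she can use the actions eliminated first about $D$ times over the whole horizon. Between two such uses she gathers no evidence about the environments that object to the actions eliminated second. So she can use those about $D^2$ times, and so on. All $1/\kappa$ periods must be filled, which requires $D^k$ to be of order $1/\kappa$.

A bandit with a known arm, and a risky arm that is either better or worse and reveals this statistically, has depth 2. Every depth $k\ge2$ occurs. Take actions $1,\dots,k$, each followed by a coin toss. Under $\theta_j$, $j=1,\dots,k$, let $j$ be the only mistake, and let all coins be fair except the one that follows action $j+1$ when $j<k$. Under hypothesis $\theta_k$ the actions are eliminated one by one. Under any other $\theta_j$, action $j+1$ survives.

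When information is exogenous, the shortfall depends on how much the environments disagree about actions. Let $\log_r$ denote the logarithm iterated $r$ times.

\begin{theoremA}
Consider a repeated problem in which the outcome distribution does not depend on the action and differs across environments. Suppose that no action is optimal under all environments. Let $r+1$ be the smallest number of environments that have no common optimal action. Then
\[
1-R^*\asymp\kappa\log_r(1/\kappa).
\]
\end{theoremA}

Appendix A.2 contains the proof. The rule keeps $r$ memories, each exponentially shorter than the one before. It estimates the environment from each, and takes an action that is optimal under all $r$ estimates. The long memories are accurate, and the short ones recover quickly from a misleading history.

\section{General Problems}

We now allow any finite number of states and any set $\Theta$. Actions can have permanent consequences, and the evidence needed in one state may be available only in another.

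\subsection{A Static Index}
A \emph{flow} for $m\in\Theta$ is a vector $\lambda\in\mathbb R_+^{S\times A}$ such that, for each state $s$,
\begin{equation}\label{E:flow}
\lambda(s):=\sum_a\lambda(s,a)>0\quad\text{and}\quad\lambda(s)\ge\delta\sum_z\lambda(z)P_m(s|z).
\end{equation}
An example is the \emph{occupation flow} of a rule: the expected discounted number of uses of each pair under $m$, summed over all initial states. It satisfies
\begin{equation}\label{E:occ}
\lambda(s)=1+\delta\sum_z\lambda(z)P_m(s|z).
\end{equation}
Define
\begin{equation}\label{E:index}
K_m(\lambda)=\sup_{\theta\in\Theta}\ \max_{\varnothing\ne X\subset S}\
\frac{\sum_{z\in X\times A}\lambda(z)\,g_\theta(z)}
{\sum_{z\in X\times A}\lambda(z)\big[\kappa+\delta P_m(S\setminus X|z)+d_{m\theta}(z)\big]},
\end{equation}
where $X=S$ is allowed. The \emph{index} of the problem is
\[
K=\sup_{m\in\Theta}\ \inf_{\lambda\text{ a flow for }m}K_m(\lambda).
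\]
The three terms in the denominator of \eqref{E:index} are discounting, exit from $X$, and evidence. The sets $X$ are needed because evidence gathered before entering $X$ may have been misleading. It cannot justify mistakes made inside $X$.

\subsection{Reduction to Stationary Rules}
Say that a rule $p$ is \emph{$M$-defensible at $m$} if for each $\theta\in\Theta$ there is a function $\psi$ from histories to $[0,M]$ such that, at each history $h$ with current state $s$,
\begin{equation}\label{E:def}
\sum_ap(a|h)\Big[g_\theta(s,a)+\delta\sum_yP_m(y|s,a)\psi(h,a,y)\Big]\le\psi(h)+M\sum_ap(a|h)d_{m\theta}(s,a).
\end{equation}
Think of $\psi$ as an allowance for mistakes under $\theta$, which is replenished by evidence about $\theta$. In contrast to \eqref{E:loss}, outcomes are drawn from the same environment $m$ for all $\theta$.

\begin{proposition}\label{P:def}
If $L_p\le M$ and $M>0$, then $p$ is $10M$-defensible at every $m\in\Theta$.
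\end{proposition}

The next result shows that, for a given hypothesis, memory is worth at most a factor $|S|$.

\begin{proposition}\label{P:stat}
(a) If $p$ is $M$-defensible at $m$, then its occupation flow satisfies $K_m(\lambda)\le M$.

(b) If a flow for $m$ satisfies $K_m(\lambda)\le M$, then the stationary rule $f(a|s)=\lambda(s,a)/\lambda(s)$ is $|S|M$-defensible at $m$, with allowances that depend only on the state.
\end{proposition}

The proofs are in Appendices B.1 and B.2.

\subsection{Dynamically Robust Performance}\label{s:main}
Fix $K'>K$. For each $m$, choose a flow with $K_m(\lambda)\le K'$, and let $f_m$ be its stationary rule. Our rule $p^*$ holds a hypothesis $m_t$ in period $t$ and plays $f_{m_t}(\cdot|s_t)$.

Hypotheses are chosen as follows. For an interval $I$ of past periods, let $N_I(z)$ be the number of uses of $z$, and let $\hat P_I(\cdot|z)$ be the empirical distribution of the resulting outcomes. The \emph{misfit} of $\theta$ on $I$ is
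\[
\rho_I(\theta)=\max_z\sqrt{N_I(z)}\;H\big(\hat P_I(\cdot|z),P_\theta(\cdot|z)\big),
\]
where unused pairs contribute zero. Set
\[
T=\big\lceil\kappa^{-1}\log(2/\kappa)\big\rceil\quad\text{and}\quad b=\sqrt{\log\big(|S||A|(T+1)^{|Y|+2}/\kappa\big)} .
\]
The initial hypothesis is arbitrary. At the start of period $t\ge1$, the individual \emph{revises} if $\rho_{[u,t)}(m_{t-1})>3b$ for some $u$ no earlier than the period of her last revision (period $0$ if there was none). She then finds the smallest $u^*\in\{0,\dots,t\}$ for which some $\theta\in\Theta$ satisfies $\rho_{[u,t)}(\theta)\le b$ for all $u\in[u^*,t]$, and adopts such a $\theta$ as $m_t$. If she does not revise, $m_t=m_{t-1}$.

Here is our main result.

\begin{theorem}\label{T:main}
There is an absolute constant $C$ such that, in every problem and for every $\delta$,
\[
\frac K{10}\ \le\ 1-R^*\ \le\ \frac Cv\,|S|^3|A|^2|Y|\,\log^2\!\Big(\frac{2|S||A|}\kappa\Big)\,K .
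\]
If $\Theta$ is finite, then also $1-R^*\le C'K\log(2/\kappa)$, where $C'$ depends on the problem but not on $\delta$. The rule $p^*$ satisfies both upper bounds with $K'$ in place of $K$.
\end{theorem}

The lower bound follows from Propositions \ref{P:def} and \ref{P:stat}(a). For the upper bound, the individual pays at most a multiple of $|S|K'$ for each revision, and for each unit of evidence that accumulates between her hypothesis and the truth. We show in Appendix B.3 that both quantities are polylogarithmic in the horizon after every history.

One logarithm is unavoidable: in Theorem 1$'$ with $r=1$, flows concentrated on an action that is optimal under $m$ give $K=O(\kappa)$. Note also that the upper bound has content only when $K$ is small. The theorem does not deliver constants such as the $1/4$ of search.

\begin{remark}
For finite $\Theta$, the condition $K_m(\lambda)\le M$ is a system of linear inequalities in $\lambda$, which we may normalize by $\lambda(s)\ge1$. Given $\lambda$ and $\theta$, the slack is a directed cut function of $X$ plus an additive function of $X$. So a violated inequality can be found by computing a minimum cut. Replacing $H^2(P,Q)$ by $\sum(P-Q)^2/(P+Q)$ changes the index by at most a factor of two. With this replacement and rational data, the system can be solved in polynomial time by the ellipsoid method (Gr\"otschel et al., 1988). The enlargement in Remark \ref{R:refute}, if it is used, can be exponential.
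\end{remark}

Theorem \ref{T:main} pins down the possible rates. Call $\Theta$ \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities in the probabilities and payoffs. Examples are finite sets, polytopes, and the set of all offer distributions on a finite set.

\begin{theoremB}
(a) Let $\Theta$ be semialgebraic. Then either $R^*=1$ for all small $\kappa$, or there are a rational $\beta\ge0$ and constants $c,C>0$ such that, for all small $\kappa$,
\[
c\,\kappa^\beta\le1-R^*\le C\kappa^\beta\log^2(1/\kappa).
\]
(b) Every rational $\beta\in(0,1)$ occurs in a problem with two states and finitely many environments in which some rule has loss $O(\kappa\log(1/\kappa))$ at the initial histories, under every environment.
\end{theoremB}

Appendix C.1 contains the proof.

\subsection{When the Shortfall Vanishes}
Let $\Theta$ be finite. Each environment has a stationary rule that is optimal for all $\delta$ near one (Blackwell, 1962), so each $g_\theta(z)$ is a bounded rational function of $\kappa$ near zero. Call $z$ \emph{grave} under $\theta$ if $g_\theta(z)\asymp1$, and \emph{minor} if $g_\theta(z)\asymp\kappa$. In the remaining case $g_\theta(z)=O(\kappa^2)$. A pair is \emph{safe} if it is grave under no environment.

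Fix a hypothesis $m$ and a set $B$ of pairs. A state is \emph{$B$-reachable} from $s$ if it equals $s$, or can be reached from $s$ with positive probability under $m$ using pairs in $B$. Say that $\theta$ is \emph{$B$-testable} from $s$ if $B$ contains a test of $\theta$ at such a state. Let $Z_0$ be the set of safe pairs, and let
\[
Z_{j+1}=\{(s,a):\text{each $\theta$ under which $(s,a)$ is grave is $Z_j$-testable from $s$}\}.
\]
These sets increase to a limit $Z(m)$. So a risky pair is admitted once all of its critics can be tested with pairs admitted earlier.

A \emph{routine} for $m$ is a nonempty set of safe pairs, at most one per state, with two properties. First, under these pairs and $m$, its states form a closed irreducible class. Second, each $\theta$ under which one of its pairs is minor is $Z(m)$-testable from its states.

\begin{theorem}\label{T:limit}
Let $\Theta$ be finite. Then $R^*\to1$ as $\delta\to1$ if and only if

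(i) every state has a safe action, and

(ii) for each $m\in\Theta$, some routine for $m$ is $Z(m)$-reachable from each state.
\end{theorem}

Appendix C.2 contains the proof. Three examples illustrate the results.

In Wald's problem with finitely many distinguishable environments, sampling is safe and tests every rival. So the terminal decision that is best under $m$ is admitted, and $R^*\to1$. Irreversibility as such is no obstacle.

Next, let an old technology be safe and informative. A new one pays more, but under one of two environments each use may cause ruin, which is worse than using the old one. An individual evaluated at the outset can experiment and then adopt. Dynamic robustness rules out regular use of the new technology, whatever the evidence. Under the harmless environment, using the old one is a minor mistake, and no pair tests that environment against itself. So (ii) fails.

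Finally, consider search over a finite set of offers. With finitely many distributions, $R^*\to1$ for the same reason as in Wald's problem. Now allow all distributions over $\{0,1\}$, with outside option $x_0\in(0,1)$. Let $m$ generate only zeros, let $X$ consist of the state $x_0$, and let a flow stop there with probability $q$. For $\theta=m$, the ratio in \eqref{E:index} is $\kappa x_0(1-q)/(\kappa+\delta q)$. If $\theta$ generates the high offer with probability a large multiple of $\kappa$, the ratio is of order $q/(\kappa+q)$. These cannot both be small. So the persistent shortfall in search comes from prizes so rare that evidence about them arrives no faster than payoffs are discounted.

\section{Conclusion}

Dynamic robustness imposes a constraint for every prior and every history. In finite Markov problems these constraints reduce, up to the factor in Theorem \ref{T:main}, to one static requirement: in every set of states, mistakes must be matched by discounting, exit, or evidence. The criterion is therefore compatible with learning, and it specifies how much testing must continue after the individual has become confident.

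We have not determined the exact logarithmic factors in general, nor the limit of $R^*$ when it is below one. Problems with hidden states, and with several robust decision makers, also remain open.

\section*{Appendix A. Repeated Problems}

By \eqref{E:ratio} and \eqref{E:loss}, $1-R_p$ is within constant factors of $\kappa D_p$, where $D_p$ is the supremum, over histories and environments, of the expected discounted number of future mistakes.

\subsection*{A.1. Proof of Theorem \ref{T:depth}}
\emph{Lower bound.} Fix $p$, and fix $m$ with $B_k=\varnothing$. Let $N_j$ be the expected discounted number of uses of actions outside $B_j$, under $m$ and from the outset. So $N_0=0$ and $N_k=1/\kappa$.

Each $a\in B_j\setminus B_{j+1}$ is a mistake under some $\theta$ that no action in $B_j$ tests. Cut time into segments after each use of an action outside $B_j$. Given the history at the start of a segment, its actions, including the last one, have the same distribution under $m$ and $\theta$. So the expected number of uses of $a$ in the segment, discounted to its start, is at most $D_p$. The expected discounted number of segments is at most $1+N_j$. Hence
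\[
1+N_{j+1}\le(1+|A|D_p)(1+N_j),
\]
and therefore $D_p\ge(\kappa^{-1/k}-1)/|A|$.

\emph{Upper bound.} Let $D=\kappa^{-1/k}$, with $D=1$ if $k=\infty$. For each $m$ we define a distribution $x_m$ over actions. If $k$ is finite, let $j(a)$ be the largest $j\le k-1$ with $a\in B_j$, and let $x_m(a)$ be proportional to $D^{j(a)}$. If $k=\infty$, let $x_m$ be uniform on $\bigcap_jB_j$. Given $\theta$, let $\alpha$ and $\tau$ be the probabilities that $x_m$ assigns to mistakes under $\theta$ and to tests of $\theta$. Then
\begin{equation}\label{E:at}
\alpha\le|A|D(\kappa+\tau).
\end{equation}
Indeed, let $k$ be finite and let $a$ be a mistake under $\theta$. If $j(a)=0$, then $x_m(a)\le D^{1-k}=\kappa D$, because $B_{k-1}\ne\varnothing$. Otherwise some $a'\in B_{j(a)-1}$ tests $\theta$, and $x_m(a)\le Dx_m(a')$. If $k=\infty$ and $\bigcap_jB_j$ contains a mistake under $\theta$, then it also contains a test of $\theta$.

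Choose $\eta>0$ such that distinct outcome distributions of the same action are more than $2\eta$ apart in the maximum norm. A sample of outcomes of an action \emph{fits} $m$ if its empirical distribution is within $\eta$ of that action's distribution under $m$. By Hoeffding's inequality, a sample of size $i$ fails to fit the true environment with probability at most $\pi_i=2|Y|e^{-2\eta^2i}$. Choose $i_0\ge1$ with $\sum_{i\ge i_0}\pi_i\le1/2$. Choose $l\ge i_0$ with $l=O(\log(1/\kappa))$ and $\pi_l\le\kappa/(4|A|)$.

The rule alternates between audits and spells. An \emph{audit} uses each action $l$ times and selects an $m$ that all these samples fit, or any $m$ if there is none. The ensuing \emph{spell} is a sequence of trials. A \emph{trial} draws an action from $x_m$ and repeats it until the sample of this trial has size at least $i_0$ and fits $m$. If this has not happened at size $l$, the spell ends. After a deviation from the rule, a new audit starts.

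Let $\theta$ be the true environment. If the action of a trial does not test $\theta$, the trial has expected length at most $i_0+1$, and it ends the spell with probability at most $\kappa/4$. If the action tests $\theta$, the trial has length at most $l$, and it ends the spell with probability at least $1/2$. So the expected discounted number $F$ of mistakes in a spell, counted from the start of any trial, satisfies
\[
F\le(i_0+1)\alpha+l\tau+\delta(1-\tau/2)F .
\]
Since $1-\delta(1-\tau/2)\ge(\kappa+\tau)/2$, inequality \eqref{E:at} gives $F=O(D+l)$.

With probability at least $3/4$, a new audit selects an $m$ for which no action tests $\theta$. In that case the expected discount factor over the ensuing spell is at most $\sum_{i\ge1}\delta^i\kappa/4\le1/4$. So the expected discount factor from the start of one audit to the next is at most $1/2$, and the expected discounted number of new audits after any history is at most $2$. The audit or trial in progress lasts at most $|A|l$ periods. Hence $D_p=O(D+l)$, which proves both parts. \qed

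\subsection*{A.2. Proof of Theorem 1$'$}
\emph{Upper bound.} Estimate the environment from $l$ outcomes by choosing the nearest distribution. For some $c>0$, the estimate is wrong with probability at most $2|Y|e^{-cl}$. Let $l_0=1/\kappa$ and $l_i=\lceil c^{-1}\log l_{i-1}\rceil$ for $i=1,\dots,r$. For small $\kappa$ these numbers decrease, and $l_r=O(\log_r(1/\kappa))$.

In each period, form $r$ estimates from the last $l_1,\dots,l_r$ outcomes, using an arbitrary estimate if too few are available. Take an action that is optimal under all of them. It exists by the definition of $r$, and it is a mistake only if all estimates are wrong. Once $l_i$ periods have passed since a given history, this has probability at most $2|Y|/l_{i-1}$. Hence $D_p\le l_r+2|Y|r$.

\emph{Lower bound.} Fix $p$, and let $D=\lceil2D_p\rceil\ge1$. As $\delta^t\ge1-\kappa t$, after any history the expected number of mistakes in the next $\lfloor1/(2\kappa)\rfloor$ periods is at most $D$. Let $\theta_1,\dots,\theta_{r+1}$ have no common optimal action. Let the integer $\Lambda\ge2$ bound all one-period likelihood ratios. Set $T_{r+1}=1$ and $\eps_{r+1}=1/2$, and define backwards
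\[
T_{i-1}=2DT_i/\eps_i,\qquad\eps_{i-1}=\tfrac12\eps_i\Lambda^{-T_{i-1}} .
\]
Suppose that $T_0\le1/(2\kappa)$. We claim that for each $i\ge1$ there is a history $h_i$ with the following property. Under $\theta_i$, the probability that one of the next $T_i$ actions is a mistake under one of $\theta_1,\dots,\theta_i$ is at most $\eps_i$.

Start from $h_{i-1}$, or from any history if $i=1$, and let $\theta_i$ generate the next $T_{i-1}$ periods. By the bound on likelihood ratios, a mistake under one of $\theta_1,\dots,\theta_{i-1}$ has probability at most $\eps_i/2$. Split these periods into $2D/\eps_i$ blocks of length $T_i$. In some block, a mistake under $\theta_i$ has probability at most $\eps_i/2$. By averaging, some history at the start of that block serves as $h_i$.

The claim is absurd for $i=r+1$, so $T_0>1/(2\kappa)$. Now $T_r=4D$. For $1\le i\le r$ we have $4D\le T_i$ and $1/\eps_{i+1}\le T_i$, so
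\[
T_{i-1}=4DT_i\Lambda^{T_i}/\eps_{i+1}\le T_i^3\Lambda^{T_i}\le e^{(3+\log\Lambda)T_i}.
\]
Taking logarithms $r$ times shows that $D$ is at least a positive multiple of $\log_r(1/\kappa)$. \qed

\section*{Appendix B. General Problems}

\subsection*{B.1. Proof of Proposition \ref{P:def}}
The following lemma lets us change the environment that generates the outcomes.

\begin{lemma}\label{L:change}
Let $P$ and $Q$ be distributions on a finite set with $H^2(P,Q)\le d$. Let $M>0$ and $g,c\ge0$. Let a number $w$ and a random variable $W$ take values in $[0,M]$, and let $\varphi(t)=2t-t^2/(2M)$. If $g+\E_QW\le w+cd$, then
\[
g+\E_P\varphi(W)\le\varphi(w)+(2c+10M)d .
\]
\end{lemma}

\begin{proof}
Let $\Delta=W-w$, so $|\Delta|\le M$. We have $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$. By the Cauchy--Schwarz inequality,
\[
\E_P\Delta-\E_Q\Delta\le2\sqrt{d\,\E_P\Delta^2}+Md\le\frac{\E_P\Delta^2}{4M}+5Md .
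\]
Since $1\le\varphi'(w)\le2$ and $\E_Q\Delta\le cd-g$,
\begin{align*}
\E_P\varphi(W)-\varphi(w)&=\varphi'(w)\E_P\Delta-\frac{\E_P\Delta^2}{2M}\\
&\le\varphi'(w)\E_Q\Delta+10Md\le-g+(2c+10M)d.\qedhere
\end{align*}
\end{proof}

Note that $\varphi$ maps $[0,M]$ onto $[0,3M/2]$. For a state $s$ and a mixed action $\pi$, define the \emph{one-period law} of $\theta$ as follows. With probability $\kappa$ the problem ends, and all continuation values are zero. With probability $\delta\pi(a)P_\theta(y|s,a)$, the action and outcome are $(a,y)$. The squared Hellinger distance between the one-period laws of $m$ and $\theta$ is at most $\sum_a\pi(a)d_{m\theta}(s,a)$.

Apply Lemma \ref{L:change} to \eqref{E:loss} with $c=0$, taking $Q$ and $P$ to be the one-period laws of $\theta$ and $m$, respectively. This gives \eqref{E:def} with $\psi(h)=\varphi(\ell_p(\theta,h))$ and with $10M$ in place of $M$. \qed

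\subsection*{B.2. Proof of Proposition \ref{P:stat}}
\emph{Part (a).} For a history $h$ of length $t$, let $\omega(h)$ be $\delta^t$ times its probability under $p$ and $m$, given its initial state. The total weight is $|S|/\kappa$. Fix $\theta$ and $X$, and let $\mathcal H_X$ be the set of histories whose current state is in $X$.

Multiply \eqref{E:def} by $\omega(h)$ and sum over $\mathcal H_X$. The term $\omega(h)\psi(h)$ cancels whenever both $h$ and its immediate predecessor are in $\mathcal H_X$. The other allowance terms on the left are nonnegative. The remaining histories in $\mathcal H_X$ have total weight
\[
\sum_{z\in X\times A}\lambda(z)\big[1-\delta P_m(X|z)\big]=\sum_{z\in X\times A}\lambda(z)\big[\kappa+\delta P_m(S\setminus X|z)\big].
\]
As $\psi\le M$, the ratio in \eqref{E:index} is at most $M$.

\emph{Part (b).} Fix $\theta$. Let $\Pi$ be the transition matrix on $S$ under $f$ and $m$, and let
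\[
\gamma(s)=\sum_af(a|s)\big[g_\theta(s,a)-Md_{m\theta}(s,a)\big].
\]
By contraction, there is a unique $\Phi:S\to\mathbb R_+$ with $\Phi=\max\{0,\gamma+\delta\Pi\Phi\}$. Since $\gamma+\delta\Pi\Phi\le\Phi$, it suffices to show that $\Phi\le|S|M$.

Let $\alpha>\alpha'$ be consecutive elements of $\{0\}\cup\Phi(S)$, and let $X=\{s:\Phi(s)\ge\alpha\}$. For $s'\in X$, put
\[
e(s')=\lambda(s')-\delta\sum_{s\in X}\lambda(s)\Pi(s,s').
\]
By \eqref{E:flow}, $e(s')\ge0$. The sum of these numbers is $E=\sum_{s\in X}\lambda(s)[1-\delta\Pi(s,X)]>0$. On $X$ we have $\gamma=\Phi-\delta\Pi\Phi$, and outside $X$ we have $\Phi\le\alpha'$. Hence
\[
\sum_{s\in X}\lambda(s)\gamma(s)=\sum_{s'\in X}e(s')\Phi(s')-\delta\sum_{s\in X}\sum_{s'\notin X}\lambda(s)\Pi(s,s')\Phi(s')\ge\alpha E-\alpha'E .
\]
The left side is at most $ME$, because $K_m(\lambda)\le M$. So $\alpha-\alpha'\le M$. There are at most $|S|$ such gaps. \qed

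\subsection*{B.3. Proof of Theorem \ref{T:main}}
Propositions \ref{P:def} and \ref{P:stat}(a) give $K\le10M$ whenever $M>L_p$ for some $p$. With \eqref{E:ratio}, this proves the lower bound.

For the upper bound, fix $\theta$ and a history $h$ of length $t_0$. Let play continue according to $p^*$ and $\theta$, and define
\[
\Gamma=\E\sum_{t\ge t_0}\delta^{t-t_0}\big(d_{m_t\theta}(z_t)+\mathbf 1\{\text{revision in period }t+1\}\big).
\]

\begin{lemma}\label{L:est}
Let $n=|S||A|$. Then
\[
\Gamma\le6+\big(2+2n\log(T+1)\big)\big(1+n(16b^2+2)\big).
\]
If $\Theta$ is finite, then also $\Gamma\le8+3n(20b^2+2)/\underline d$.
\end{lemma}

\begin{proof}
Let $G$ be the event that $\rho_I(\theta)\le b$ for every interval $I\subset[t_0,t_0+T)$. Generate the outcomes of the successive uses of each pair, from period $t_0$ on, by an i.i.d.~sequence. The sample of a pair in $I$ is then one of at most $T^2$ blocks of consecutive terms.

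For an i.i.d.~sample of size $N$, the Kullback--Leibler divergence of the empirical distribution from the true one exceeds $b^2/N$ with probability at most $(N+1)^{|Y|}e^{-b^2}$ (Cover and Thomas, 2006, Theorem 11.2.1). This divergence is at least $H^2$. So $G$ fails with probability at most $nT^2(T+1)^{|Y|}e^{-b^2}\le\kappa$.

Each term in parentheses in $\Gamma$ is at most $3$. So the failure of $G$ contributes at most $3$ to $\Gamma$, and the periods from $t_0+T$ on contribute at most $3\delta^T/\kappa\le3$. It remains to bound the undiscounted sum over $[t_0,t_0+T)$ on $G$.

Cut this interval at the revisions into $J$ \emph{tenures}. The sum counts at most $J$ revisions. Consider a tenure $[t_1,t_2)$ with hypothesis $m$. We use the triangle inequality for $H$ three times.

First, $\rho_{[t_1,t_2-1)}(m)\le3b$, since either this interval is empty or there is no revision in period $t_2-1$. Adding the last period, we get
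\begin{equation}\label{E:A}
N_{[t_1,t_2)}(z)\,d_{m\theta}(z)\le16b^2+2\quad\text{for all }z.
\end{equation}
Second, if $t_1>t_0$, then the revision in period $t_1$ has $u^*\le t_0$, because $\theta$ is a candidate. So $\rho_{[t_0,t_1)}(m)\le b$, and
\begin{equation}\label{E:B}
N_{[t_0,t_1)}(z)\,d_{m\theta}(z)\le4b^2\quad\text{for all }z.
\end{equation}
This is trivial if $t_1=t_0$. Third, unless the tenure is the last one, it ends with a revision. If it is also not the first, then $\rho_{[u,t_2)}(m)>3b$ for some $u\ge t_1$, and so
\begin{equation}\label{E:C}
N_{[t_1,t_2)}(z)\,d_{m\theta}(z)>4b^2\quad\text{for some }z.
\end{equation}

By \eqref{E:B} and \eqref{E:C}, each tenure other than the first and the last at least doubles $1+N_{[t_0,\cdot)}(z)$ for some $z$. Hence $J\le2+2n\log(T+1)$. Together with \eqref{E:A}, this gives the first bound.

Let $\Theta$ be finite. For each $z$, apply \eqref{E:A} and \eqref{E:B} to the last tenure, if any, in which $d_{m\theta}(z)>0$. This shows that at most $N^*=n(20b^2+2)/\underline d$ periods have $d_{m_t\theta}(z_t)>0$. So the distances sum to at most $2N^*$, and $J\le2+N^*$ by \eqref{E:C}.
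\end{proof}

Let $M=|S|K'$. By Proposition \ref{P:stat}(b), for each $m$ there is an allowance $\Phi_m:S\to[0,M]$ that satisfies \eqref{E:def} for $f_m$ and $\theta$. Apply Lemma \ref{L:change} with $c=M$, this time taking $Q$ and $P$ to be the one-period laws of $m$ and $\theta$, respectively. With $\Psi_m=\varphi\circ\Phi_m$, we obtain in every period $t\ge t_0$, under $\theta$,
\[
\E[g_\theta(z_t)|h_t]\le\Psi_{m_t}(s_t)-\delta\,\E[\Psi_{m_t}(s_{t+1})|h_t]+12M\,\E[d_{m_t\theta}(z_t)|h_t].
\]
Multiply by $\delta^{t-t_0}$, take expectations, and sum. The terms in $\Psi$ telescope, except for the first one and those at revisions, each of which adds at most $3M/2$. Therefore
\[
\ell_{p^*}(\theta,h)\le12|S|K'(1+\Gamma).
\]
Up to absolute constants, $\log(T+1)$ is at most $\log(2/\kappa)$, and $b^2$ is at most $|Y|\log(2|S||A|/\kappa)$. Lemma \ref{L:est} and \eqref{E:ratio} now give both upper bounds for $p^*$. Letting $K'\downarrow K$ completes the proof. \qed

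\section*{Appendix C. The Patient Limit}

\subsection*{C.1. Proof of Theorem 2$'$}
\emph{Part (a).} The optimal payoff is the unique solution of the Bellman equation, so it is a semialgebraic function of $(\theta,\kappa)$. Square roots, suprema, and infima preserve this property, by the Tarski--Seidenberg theorem. So $K$ is a nonnegative semialgebraic function of $\kappa$. Near zero, such a function either vanishes identically or is asymptotic to $c\kappa^\beta$ with $c>0$ and $\beta$ rational (see Bochnak et al., 1998). By Theorem \ref{T:main}, $K\le10$, so $\beta\ge0$. The bounds follow from the same theorem.

\emph{Part (b).} Let $\beta\in(0,1)$ have denominator $q$. The actions are the integers modulo $2q$. Put
\[
e_j=j\beta-\lfloor j\beta\rfloor\in[0,1),\qquad w_j=\lfloor(j+1)\beta\rfloor-\lfloor j\beta\rfloor\in\{0,1\}.
\]
Both sequences have period $q$, and
\begin{equation}\label{E:word}
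w_j-e_j=\beta-e_{j+1}.
\end{equation}
There is an active state, and an absorbing ruined state that pays $1/2$. The outcome consists of a coin toss and an independent indicator of ruin. Under the environment $m_0$, every action in the active state pays $1$, has a fair coin, and never causes ruin. For each action $j$ there is an environment $\theta_j$ that differs from $m_0$ only in the active state, in two ways. First, the coin after action $j+1$ shows heads with probability $2/3$. Second, action $j$ pays $1/2$ if $w_j=1$, and it causes ruin with probability $1/2$ if $w_j=0$.

There are no mistakes under $m_0$. The only mistake under $\theta_j$ is action $j$ in the active state, and its cost is of order $\kappa^{w_j}$. Write $\lambda_j$ for the flow on this pair. We show that $K\asymp\kappa^\beta$.

Take any flow for $m_0$. Let $j$ maximize $\lambda_j\kappa^{e_j}$, and scale the flow so that the maximum is $1$. Evaluate \eqref{E:index} at $\theta_j$ and $X=\{\text{active}\}$. By \eqref{E:word}, the numerator is of order $\kappa^{\beta-e_{j+1}}$. The denominator is at most
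\[
\kappa\sum_i\lambda_i+2\lambda_{j+1}+2(1-w_j)\lambda_j\le(2q+4)\kappa^{-e_{j+1}},
\]
since $\kappa\lambda_i\le1$, and $e_j\le e_{j+1}$ when $w_j=0$. So $K$ is at least of order $\kappa^\beta$.

Conversely, for $m_0$ take $\lambda_i=\kappa^{-e_i}$ for all $i$. For the hypothesis $\theta_j$, take $\lambda_i=\kappa^{-e_i}$ for $i=j+1,\dots,j+q$, and $\lambda_i=0$ otherwise. In each case ruin does not occur, so any positive weight on the ruined state completes a flow. If $\lambda_i>0$, the numerator for $\theta_i$ is of order $\kappa^{\beta-e_{i+1}}$ when $X$ contains the active state, and it is zero otherwise. There is also a test of $\theta_i$ with weight $\kappa^{-e_{i+1}}$. This is action $i+1$, except when the hypothesis is $\theta_j$ and $i=j+q$, where it is action $j+1$. Hence $K=O(\kappa^\beta)$.

Finally, choose $j$ with $w_j=1$, and use it for $O(\log(1/\kappa))$ periods to decide, with error probability at most $\kappa$, whether its coin is biased. If it is biased, use $j$ forever. If not, use $j-1$ forever. The initial loss is $O(\kappa\log(1/\kappa))$. \qed

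\subsection*{C.2. Proof of Theorem \ref{T:limit}}
Given $m$, a \emph{terminal class} is a set of mutually $Z(m)$-reachable states from which no other state is $Z(m)$-reachable. Some terminal class is $Z(m)$-reachable from each state.

\emph{Necessity.} Let $R^*\to1$. At each history some action has probability at least $1/|A|$, so \eqref{E:loss} implies (i).

Fix $m$. By Propositions \ref{P:def} and \ref{P:stat}(a), there are flows $\lambda$, one for each $\kappa$, that satisfy \eqref{E:occ} and $K_m(\lambda)\le\eps$, where $\eps\to0$. Their total mass is $|S|/\kappa$. Let $\xi$ be the mass outside $Z(m)$. Suppose that pairs in $Z(m)$ cannot leave $X$, and that no such pair at a state of $X$ tests $\theta$. Then \eqref{E:index} gives
\begin{equation}\label{E:closed}
\lambda(z)g_\theta(z)\le\eps(|S|+3\xi)\quad\text{for all }z\in X\times A .
\end{equation}
Each pair $(s,a)\notin Z(m)$ is grave under some $\theta$ that is not $Z(m)$-testable from $s$. Apply \eqref{E:closed} to this $\theta$ and to the set of states that are $Z(m)$-reachable from $s$. Summing over such pairs gives $\xi=O(\eps(|S|+3\xi))$, so $\xi\to0$.

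Let $\nu$ be a limit point of $\kappa\lambda$. By \eqref{E:occ}, $\nu(s)=\sum_z\nu(z)P_m(s|z)$. Taking $X=S$ in \eqref{E:index} gives $\kappa\lambda(z)g_\theta(z)\le3|S|\eps$, so $\nu$ is supported on safe pairs.

Let $X$ be a terminal class. Summing \eqref{E:occ} over $X$ gives $\kappa\sum_{s\in X}\lambda(s)\ge1-\xi$, so $\nu$ has positive mass on $X$. At each state of $X$ with positive mass, pick a pair with positive mass. These pairs are safe, so they stay in $X$. They lead only to states with positive mass, by the invariance of $\nu$. Hence some of them form a closed irreducible class. If $\theta$ is not $Z(m)$-testable from $X$, then none of these pairs is minor under $\theta$, by \eqref{E:closed} and $\nu(z)>0$. So $X$ contains a routine, which proves (ii).

\emph{Sufficiency.} It is enough to show that $K\to0$. By Appendix C.1, $K$ is then $O(\kappa^\beta)$ for some $\beta>0$, and Theorem \ref{T:main} gives $R^*\to1$.

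Fix $m$ and $\eps,\eta\in(0,1)$. By (ii), we can select one routine in each terminal class. Let $\eps_0=1$ and $\eps_{j+1}=\eps\,\eps_j^{|S|}$. The \emph{rank} of a pair in $Z(m)$ is the least $j$ such that it belongs to $Z_j$. To \emph{explore} at a state means to choose among its pairs in $Z(m)$, giving weight $\eps_j$ to a pair of rank $j$. By (i), such a pair is chosen with probability between $\eps_j/|A|$ and $\eps_j$.

Define a stationary rule $f$ as follows. At a state of a selected routine, explore with probability $\eta$, and otherwise follow the routine. At all other states, explore. Fix $\theta$, and let $\sigma\le\infty$ be the first period in which a test of $\theta$ is used. Let $\Phi(s)$ be the expectation of $\sum_{t\le\sigma}\delta^tg_\theta(z_t)$ under $f$ and $m$, starting from $s$. We bound the contributions of the three kinds of pairs to $\Phi$. Below, $c$ and $C$ are positive constants independent of $\eps$, $\eta$, and $\kappa$.

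\emph{Grave pairs.} Let $w$ be a state of a selected routine, and let $\pi$ be the invariant distribution of that routine. Starting from $\pi$, the next exploration takes place at $w$ with probability $\pi(w)$. Starting from $w$, it does so with at least this probability, since from any other state one must first reach $w$.

Let $z=(s,a)$ have rank $j+1$ and be grave under $\theta$. There is a path of pairs in $Z_j$, at distinct states, that starts at $s$ and ends with a test of $\theta$. By the preceding paragraph, each exploration at $s$ begins a sequence of consecutive explorations along this path with probability at least $c\,\eps_j^{|S|}$. So the expected number of explorations at $s$ up to period $\sigma$ is at most $1/(c\,\eps_j^{|S|})$. The pair $z$ is used only in such explorations, each time with probability at most $\eps_{j+1}$. Hence grave pairs contribute at most $C\eps$.

\emph{Minor pairs.} Each use costs $O(\kappa)$. The recurrent classes under $f$ are the terminal classes. The time to reach one has finite expectation, and so does the further time until $\sigma$ if $\theta$ is $Z(m)$-testable from that class. The contribution of these periods vanishes as $\kappa\to0$.

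If $\theta$ is not $Z(m)$-testable from the class, its routine has no minor pair under $\theta$. So minor pairs are used only in explorations. An exploration at a state of the routine is followed by a return to the routine within expected time $C(\eps)$, which does not depend on $\eta$. The long-run frequency of explorations is thus at most $C(\eps)\eta$. In the limit, minor pairs contribute at most $C\,C(\eps)\eta$.

\emph{Other pairs.} Each use costs $O(\kappa^2)$, so they contribute $O(\kappa)$.

Let $\bar\Phi$ be the maximum of $\Phi(s)$ over $s$ and $\theta$. We have shown that $\limsup_{\kappa\to0}\bar\Phi\le C\eps+C\,C(\eps)\eta$. Moreover,
\[
\Phi(s)=\sum_af(a|s)\Big[g_\theta(s,a)+\delta\,\mathbf 1\{d_{m\theta}(s,a)=0\}\sum_{s'}P_m(s'|s,a)\Phi(s')\Big].
\]
Thus $f$ is $(\bar\Phi/\underline d)$-defensible at $m$, and Proposition \ref{P:stat}(a) gives a flow with $K_m(\lambda)\le\bar\Phi/\underline d$. Choose first $\eps$ and then $\eta$ small. Since there are finitely many hypotheses $m$, we conclude that $K\to0$. \qed

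\section*{References}
{\small

Aghion, P., P. Bolton, C. Harris, and B. Jullien (1991): ``Optimal Learning by Experimentation,'' \emph{Review of Economic Studies}, 58, 621--654.

Agrawal, R., D. Teneketzis, and V. Anantharam (1989): ``Asymptotically Efficient Adaptive Allocation Schemes for Controlled Markov Chains: Finite Parameter Space,'' \emph{IEEE Transactions on Automatic Control}, 34, 1249--1259.

Auster, S., Y.-K. Che, and K. Mierendorff (2024): ``Prolonged Learning and Hasty Stopping: The Wald Problem with Ambiguity,'' \emph{American Economic Review}, 114, 426--461.

Bart\'ok, G., D. P. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari (2014): ``Partial Monitoring: Classification, Regret Bounds, and Algorithms,'' \emph{Mathematics of Operations Research}, 39, 967--997.

Bewley, T., and E. Kohlberg (1976): ``The Asymptotic Theory of Stochastic Games,'' \emph{Mathematics of Operations Research}, 1, 197--208.

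Blackwell, D. (1962): ``Discrete Dynamic Programming,'' \emph{Annals of Mathematical Statistics}, 33, 719--726.

Bochnak, J., M. Coste, and M.-F. Roy (1998): \emph{Real Algebraic Geometry}, Springer.

Chatterjee, K., L. Doyen, J.-F. Raskin, and O. Sankur (2025): ``The Value Problem for Multiple-Environment MDPs with Parity Objective,'' arXiv:2504.15960.

Chen, F., and A. Rakhlin (2025): ``Decision Making in Changing Environments: Robustness, Query-Based Learning, and Differential Privacy,'' arXiv:2501.14928.

Cover, T. M., and J. A. Thomas (2006): \emph{Elements of Information Theory}, 2nd ed., Wiley.

Epstein, L. G., and M. Schneider (2003): ``Recursive Multiple-Priors,'' \emph{Journal of Economic Theory}, 113, 1--31.

Foster, D. J., N. Golowich, and Y. Han (2023): ``Tight Guarantees for Interactive Decision Making with the Decision-Estimation Coefficient,'' arXiv:2301.08215.

Foster, D. J., S. M. Kakade, J. Qian, and A. Rakhlin (2021): ``The Statistical Complexity of Interactive Decision Making,'' arXiv:2112.13487.

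Foster, D. P., and H. P. Young (2003): ``Learning, Hypothesis Testing, and Nash Equilibrium,'' \emph{Games and Economic Behavior}, 45, 73--96.

Garivier, A., and E. Moulines (2011): ``On Upper-Confidence Bound Policies for Switching Bandit Problems,'' in \emph{Algorithmic Learning Theory}.

Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988): \emph{Geometric Algorithms and Combinatorial Optimization}, Springer.

Hazan, E., and C. Seshadhri (2009): ``Efficient Learning Algorithms for Changing Environments,'' in \emph{International Conference on Machine Learning}.

Jaksch, T., R. Ortner, and P. Auer (2010): ``Near-Optimal Regret Bounds for Reinforcement Learning,'' \emph{Journal of Machine Learning Research}, 11, 1563--1600.

Kazamaki, N. (1994): \emph{Continuous Exponential Martingales and BMO}, Springer.

Lai, T. L., and H. Robbins (1985): ``Asymptotically Efficient Adaptive Allocation Rules,'' \emph{Advances in Applied Mathematics}, 6, 4--22.

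Lorden, G. (1971): ``Procedures for Reacting to a Change in Distribution,'' \emph{Annals of Mathematical Statistics}, 42, 1897--1908.

Lutz, S., D. Vos, M. T. J. Spaan, and A. Lukina (2026): ``Optimizing Minimax Regret in Uncertain MDPs with Small Sets of Policies,'' arXiv:2608.02509.

Mueller, K. J., A. Akkari, B. Wood, and L. Gonon (2026): ``Robust Control under Stationary Ambiguity,'' arXiv:2608.04832.

Ortoleva, P. (2012): ``Modeling the Change of Paradigm: Non-Bayesian Reactions to Unexpected News,'' \emph{American Economic Review}, 102, 2410--2436.

Rothschild, M. (1974): ``A Two-Armed Bandit Theory of Market Pricing,'' \emph{Journal of Economic Theory}, 9, 185--202.

Russo, D., and B. Van Roy (2016): ``An Information-Theoretic Analysis of Thompson Sampling,'' \emph{Journal of Machine Learning Research}, 17.

Schlag, K. H., and A. Zapechelnyuk (2017): ``Dynamic Benchmark Targeting,'' \emph{Journal of Economic Theory}, 169, 145--169.

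Schlag, K. H., and A. Zapechelnyuk (2021): ``Robust Sequential Search,'' \emph{Theoretical Economics}, 16, 1431--1470; arXiv:2008.00502.

Wei, C.-Y., and H. Luo (2021): ``Non-Stationary Reinforcement Learning without Prior Knowledge: An Optimal Black-Box Approach,'' in \emph{Conference on Learning Theory}.

}
\end{document}
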